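# Vaccine Effectiveness under the Test-Negative Design without Control Exchangeability: A Complete Identification Criterion and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the marginal risk ratio under the test-negative design (TND) rely on control exchangeability. Co-infection, viral interference and other pathways from vaccination to enrolment as a control violate this assumption. We show that it can be dropped when doses and tests are dated.

We consider any directed graph of counting processes with bounded intensities. We allow unmeasured common causes of the illness processes, and an unmeasured care-seeking trait that affects both vaccination and enrolment. Apart from a trivial null case, the marginal risk ratio between dosing strategies is identified from TND records if and only if the time-varying parents of vaccination are recorded and vaccination is not a parent of both case and control enrolment.

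The graph also determines the attainable accuracy. Count the intermediate nodes on the shortest paths from vaccination to case enrolment and to control enrolment, and let $k$ be the larger count. Under a regularity condition on vaccine uptake alone, the minimax rate is $n^{-k/(2k+1)}$, whether or not the intermediate processes are recorded. Control exchangeability corresponds to $k=\infty$, and co-infection to $k=1$. We also give a cross-fitted doubly robust estimator with confidence intervals, and show that a latent period restores the $\sqrt n$ rate.

## 1 Introduction

The test-negative design enrols people who seek care for a syndrome and compares those who test positive for a target pathogen with those who test negative (Jackson and Nelson, 2013). It provides no denominators. A population risk ratio can therefore be recovered only if the patients reveal how the population was vaccinated.

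Schnitzer (2022) obtained this information from *control exchangeability*: given covariates, becoming a control is independent of vaccination. Assuming this and no unmeasured confounding, Jiang, Talbot, Carazo and Schnitzer (2023) constructed an efficient doubly robust estimator of the marginal risk ratio, called TNDDR. They noted that co-infection violates the assumption, because a vaccine that prevents the target infection turns some would-be cases into controls. In their most severe co-infection scenario, nominal 95% intervals had about 65% coverage. They left this bias for future work, and pointed out that a binary exposure conflates different vaccination histories.

Other work has mainly addressed confounding and missing data. It uses negative controls (Li et al., 2024), equal confounding of cases and controls (Boyer et al., 2025), off-target infection hazards (Ashby et al., 2025) and targeted learning (Andrews et al., 2026). To our knowledge, the existing TND identification results for a risk ratio all retain an exclusion restriction on how controls enter the study. Kundu et al. (2024) regard such a restriction as the key to identifying the risk ratio, note that viral interference can break it, and study a causal odds ratio instead.

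We replace the restriction with information that registries already hold, namely dates. An effect that passes through other events takes time to reach enrolment. Shortly before their tests, patients are therefore vaccinated at nearly the rate of the population they come from. Combining these short stretches of history over all test dates recovers the entire vaccination process. The informative patients include those vaccinated just before testing, who are commonly excluded from the analysis.

We determine the limits of this argument. Theorem 1 gives a necessary and sufficient graphical condition for identification, covering multiple doses and time-varying confounders affected by earlier doses. Theorem 2 shows that a distance in the graph determines the minimax rate. Theorem 3 provides inference with machine learning.

Timing has been used in related ways. Hitchings et al. (2022) study recently vaccinated people as a bias indicator in the TND. Case-crossover and self-controlled designs remove stable confounding by comparing periods (Maclure, 1991). The closest of these is the method of Farrington et al. (2009), which handles exposure histories that stop at the event within a parametric model for relative incidence. Our setting uses local independence graphs (Didelez, 2008) and continuous-time weights (Røysland, 2011). The new results are the complete criterion for TND sampling and the matching upper and lower bounds.

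Section 2 defines the model and treats identification. Section 3 gives the minimax theory and the estimator. Section 4 works through common TND diagrams, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Background and Problem Setting

### 2.1 Notation and target parameter

Recruitment runs over $[0,2]$ and the effect is defined over $[0,1]$. Let $\mathcal G$ be a directed graph with $d$ nodes, in which cycles are allowed. Each node is a counting process.

- The node $V$ counts vaccine doses.
- The *enrolment nodes* $N_1$ and $N_0$ count episodes that meet the case definition and would test positive and negative, respectively. They have no children.
- The other nodes may represent infections, symptoms, diagnoses or changes in behaviour.

The *recorded* nodes are $V$ and a given subset of the other non-enrolment nodes. The recorded history $H_t$ consists of $t$, baseline covariates $\boldsymbol C$, and the event times of the recorded nodes in $[0,t)$.

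There are two unmeasured baseline variables, both of arbitrary dimension. As in Jiang et al. (2023), $\boldsymbol U$ collects common causes that do not directly affect vaccination. The care-seeking trait $\boldsymbol R$ affects vaccination and enrolment. Fix $\Lambda\ge3$.

**A1 (Causal structure).** We have $\boldsymbol U\perp\boldsymbol R\mid\boldsymbol C$. Node $j$ has intensity $\alpha_j(t)\in[0,\Lambda]$. This is a measurable function of $t$, $\boldsymbol C$, the events of $j$ and its parents before $t$, and either $\boldsymbol R$ (if $j=V$) or $\boldsymbol U$ (if $j\ne V$). Each episode is enrolled with probability $\kappa=\kappa(\boldsymbol C,\boldsymbol R)>0$.

Concretely, take unit-rate Poisson processes $\Pi_j$ on $(0,2]\times(0,\Lambda]$, independent of each other and of the baseline variables. Node $j$ has an event at $t$ when $(t,z)\in\Pi_j$ for some $z\le\alpha_j(t)$. No smoothness, Markov property or rare-disease approximation is imposed.

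**A2 (Eligibility).** There is a known set $\mathcal E$ of eligible histories, determined by $t$, $\boldsymbol C$ and the past of $V$ and its recorded parents. It contains all event-free histories and none with $K$ or more doses. The dose intensity lies in $[1/\Lambda,\Lambda]$ on $\mathcal E$ and is zero elsewhere.

A tilde denotes weighting by $\kappa/\mathbb E\kappa$. A TND record contains the test result $Y$ and the history $H_T$ at the enrolment time $T$. We observe $n$ independent records from the law

$$
\mathbb E_{TND}f(Y,H_T)=\frac1{q_0}\sum_{y=0}^1\tilde{\mathbb E}\int_0^2f(y,H_t)\,dN_y(t),\qquad q_0=\tilde{\mathbb E}\{N_0(2)+N_1(2)\}. \tag{1}
$$

A *strategy* is a known function $g$ of the recorded history, with values in $[0,\Lambda]$, that vanishes outside $\mathcal E$. It may withhold doses, delay a second dose, or prioritize people with a new diagnosis. Let $\mathbb P^g$ be the law obtained by replacing $\alpha_V(t)$ with $g(H_t)$. Our target is

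$$
\psi_{mRR}=\frac{\mathbb E^{g}\{\kappa N_1(1)\}}{\mathbb E^{g_0}\{\kappa N_1(1)\}},\qquad VE=1-\psi_{mRR}.
$$

It compares expected numbers of medically attended cases in the whole population, and is a ratio of risks when a person can be a case only once.

**A3 (Positivity).** For $s,b\in(0,1]$ and $y\in\{0,1\}$, we have $\tilde{\mathbb E}\{N_y(s+b)-N_y(s)\mid H_s\}\ge b/\Lambda$ on $\{H_s\in\mathcal E\}$. Also $\tilde{\mathbb E}^{g_0}N_1(1)\ge1/\Lambda$.

Let $\mathcal M$ be the class of populations satisfying A1–A3. Call the strategies *separated* if $g-g_0$ is bounded below by a positive constant on event-free histories. Vaccination at a fixed rate versus no vaccination is an example. Separation is used only for the impossibility results.

Finally, let $k_y$ be the number of intermediate nodes on a shortest directed path from $V$ to $N_y$, with $k_y=\infty$ if there is no path. Put

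$$k=\max(k_0,k_1).$$

If $k_1=\infty$ then $\psi_{mRR}=1$, so we assume $k_1<\infty$ throughout.

### 2.2 Identification from the recent history of patients

The first lemma reduces the problem to a single unknown function.

**Lemma 1.** *Suppose that every parent of $V$ is recorded. There is a function $\pi$ of the recorded history, in $[1/\Lambda,\Lambda]$ on $\mathcal E$ and zero elsewhere, such that $(\boldsymbol C,\boldsymbol U)$ and the paths have the same law under $\tilde{\mathbb P}$ and $\tilde{\mathbb P}^\pi$. With $Y^*=Y\,\mathbb I(T\le1)$,*

$$
\psi_{mRR}=\frac{\psi_g}{\psi_{g_0}},\qquad \psi_g=\mathbb E_{TND}(Y^*W_T),\qquad
W_t=\prod_{\text{doses }s<t}\frac{g(H_s)}{\pi(H_s)}\,\exp\int_0^t(\pi-g)(H_s)\,ds. \tag{2}
$$

We call $\pi$ the *uptake intensity*. It is weighted by care-seeking, so it need not equal the vaccination rate in a population registry.

To recover $\pi$, choose a reference result $y$ and a window length $b\le1$. For $s\le1$ let

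$$\omega_s=\mathbb I(Y=y,\ s<T\le s+b,\ H_s\in\mathcal E).$$

Define a measure $\nu_b$ and a function $\pi_b$ on eligible histories by

$$
\nu_b(f)=\frac1b\,\mathbb E_{TND}\int_0^1\omega_sf(H_s)\,ds,\qquad
\nu_b(f\pi_b)=\frac1b\,\mathbb E_{TND}\int_0^1\omega_sf(H_s)\,dV(s).
$$

Thus $\pi_b$ is the dose rate of reference patients during the last $b$ time units before their tests. It is a functional of the observed law.

**Lemma 2.** *If every parent of $V$ is recorded, then $\pi_b$ exists and, $\nu_b$-almost everywhere,*

$$
\left|\frac{\pi_b}{\pi}-1\right|\le\varepsilon_b:=\frac{\Lambda^2(d\Lambda b)^{k_y}}{(k_y+1)!},
$$

*where $\varepsilon_b=0$ if $k_y=\infty$.*

**Theorem 1 (Complete identification criterion).** *The law $\mathbb P_{TND}$ determines $\psi_{mRR}$ throughout $\mathcal M$ if*

1. *every parent of $V$ in $\mathcal G$ is recorded; and*
2. *at least one of the arrows $V\to N_0$ and $V\to N_1$ is absent.*

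*It is then given by (2), with $\pi=\lim_{m\to\infty}\pi_{1/m}$ for any $y$ such that $k_y\ge1$.*

*Conversely, suppose that the strategies are separated and either condition fails. Then two populations in $\mathcal M$ have the same record law, with $\psi_{mRR}=1$ in one and $\psi_{mRR}\ne1$ in the other.*

Mediated paths from vaccination to control enrolment therefore never prevent identification, even when the mediators are unmeasured. If $k_1\ge1$, the cases alone suffice. Replacing $Y$ by $1-Y$ in (2) identifies the effect of vaccination on control episodes, so the usual exclusion restriction becomes testable from TND records.

## 3 Methodology

From now on, the reference result $y$ is chosen so that $k_y=k$.

### 3.1 Optimality theory for estimation of the marginal risk ratio

To obtain a uniform rate, we restrict the uptake intensity. The illness processes remain unrestricted.

**A4 (Regular uptake).** For each integer $J\ge1$, a known partition divides the eligible histories into at most $c_0J$ cells, and $\pi$ varies by at most $c_0/J$ within each cell. No cell mixes histories with and without a previous dose.

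For example, A4 holds if $\pi$ is Lipschitz in calendar time within finitely many strata of the history. Let $\mathcal M'\subset\mathcal M$ be the populations that satisfy it.

**Theorem 2 (Minimax rate).** *Suppose that both conditions of Theorem 1 hold and that the strategies are separated. Then, as $n\to\infty$,*

$$
\inf_{\hat\psi}\ \sup_{\mathcal M'}\ \mathbb E\,|\hat\psi-\psi_{mRR}|\ \asymp\ r_n:=
\begin{cases}n^{-k/(2k+1)},&1\le k<\infty,\\ n^{-1/2},&k=\infty.\end{cases}
$$

*The lower bound remains valid if every non-enrolment node is recorded, $\kappa=1$, and uptake is known up to one scalar.*

An explicit estimator attains the rate. Take $b=n^{-1/(2k+1)}$, with $b=1$ if $k=\infty$, and take $J=\lceil1/r_n\rceil$. On half of the sample, estimate $\pi$ in each cell by the number of doses in the windows divided by the time spent in them. On the other half, evaluate (2).

The upper bound balances a bias of order $b^k$ against a variance of order $1/(nb)$. One might expect recorded mediators to improve on this, since their contribution could be estimated and removed. The lower bound rules that out. It constructs a chain of rare events whose effect on enrolment offsets a change in uptake, while the observed law of the chain hardly changes.

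### 3.2 Doubly robust estimation and statistical inference

For richer histories we use an estimating function with a second-order remainder. Let $W_{s,T}$ be the weight in (2) computed over $(s,T)$ only. Define functions $o=(o_0,o_1)$ by requiring, for all bounded $f$ vanishing outside $\mathcal E$,

$$
\begin{aligned}
\nu_b(fo_0)&=\mathbb E_{TND}\Big\{Y^*\int_0^Tf(H_s)W_{s,T}\,ds\Big\},\\
\nu_b(f\pi o_1)&=\mathbb E_{TND}\Big\{Y^*\int_0^Tf(H_s)W_{s,T}\,dV(s)\Big\}.
\end{aligned} \tag{3}
$$

These density ratios compare future cases under $g$ with reference patients who are about to enrol. They are bounded uniformly in $b$, and play the role of the two outcome odds in TNDDR.

Working functions $\bar\pi$ and $\bar o$, including estimates, are always taken to be uniformly bounded. We take $\bar\pi$ to be bounded away from zero on $\mathcal E$ and zero elsewhere. With $\bar W$ computed from $\bar\pi$, set

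$$
\bar B_g=\bar W\Big(\bar o_0-\frac g{\bar\pi}\bar o_1\Big),\qquad
\bar\phi_g=Y^*\bar W_T+\frac1b\int_0^1\omega_s\bar B_g(H_s)\{dV(s)-\bar\pi(H_s)\,ds\}.
$$

Write $B_g$ and $\phi_g$ for their values at the true functions, and $\|\cdot\|$ for the norm of $L_2(\nu_b)$.

**Lemma 3 (Double robustness).** *If every parent of $V$ is recorded, then*

$$
\mathbb E_{TND}\bar\phi_g-\psi_g
=\nu_b\Big[\bar W(\bar\pi-\pi)\Big\{(o_0-\bar o_0)-\frac g{\bar\pi}(o_1-\bar o_1)\Big\}\Big]
+\nu_b\{\bar B_g(\pi_b-\pi)\}.
$$

*In particular, the bias is $O(\varepsilon_b)$ if either $\bar\pi=\pi$ or $\bar o=o$.*

We combine this function with cross-fitting (Chernozhukov et al., 2018).

**Algorithm 1.**

- **Step 1.** Split the records into a fixed number of folds of equal size.
- **Step 2.** Outside each fold, estimate $\pi$ from the windows and estimate the ratios (3) for both strategies.
- **Step 3.** Evaluate $\hat\phi_g$ and $\hat\phi_{g_0}$ on the held-out records, and let $\hat\psi_g$ and $\hat\psi_{g_0}$ be their means. Report $\hat\psi_{mRR}=\hat\psi_g/\hat\psi_{g_0}$. Let $n\hat s^2$ be the sample variance of $(\hat\phi_g-\hat\psi_{mRR}\hat\phi_{g_0})/\hat\psi_{g_0}$.

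**Theorem 3 (Asymptotic normality).** *Assume A1–A3 and both conditions of Theorem 1. Put $\Phi=(\phi_g-\psi_{mRR}\phi_{g_0})/\psi_{g_0}$. Suppose that $nb\to\infty$, $\sqrt{nb}\,\varepsilon_b=O(1)$ and $\liminf b\operatorname{var}(\Phi)>0$. For each fold and strategy, suppose that*

$$
\|\hat\pi-\pi\|+\|\hat o-o\|=o_P(1),\qquad \|\hat\pi-\pi\|\,\|\hat o-o\|=o_P\{(nb)^{-1/2}\}.
$$

*Then $\hat s$ is of order $(nb)^{-1/2}$ in probability, and*

$$
\frac{\hat\psi_{mRR}-\psi_{mRR}-\beta_n}{\hat s}\leadsto\mathcal N(0,1),\qquad
|\beta_n|\le\varepsilon_b\,\frac{\nu_b(\pi|B_g-\psi_{mRR}B_{g_0}|)}{\psi_{g_0}}, \tag{4}
$$

*where $\beta_n=\mathbb E_{TND}\Phi$. The Wald interval is asymptotically valid if $\sqrt{nb}\,\varepsilon_b\to0$. Otherwise it is valid after being widened on each side by the plug-in estimate of the bound in (4).*

With $b=n^{-1/(2k+1)}$, the widened interval has length of order $r_n$.

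### 3.3 Latent periods and short-lived confounding

If a dose has no effect for a known period, the window need not shrink. One can then also allow a temporary unmeasured state, such as feeling unwell, that postpones vaccination and multiplies the chance of enrolment.

**Corollary 1.** *Suppose that every parent of $V$ is recorded. Suppose also that, for a known $\delta\in(0,1]$, no intensity at time $t$ other than $\alpha_V(t)$ depends on doses in $[t-\delta,t)$.*

*(a) For either reference result, $\pi_\delta=\pi$. Identification, the upper bound of Theorem 2 and Theorem 3 hold with $b=\delta$, $\varepsilon_b=0$ and $r_n=n^{-1/2}$, even if $k=0$.*

*(b) Let $0\le a<\delta$. Let $\boldsymbol R$ be a process, and let $\mathcal R_s$, $s\ge-a$, be generated by $\boldsymbol C$ and its path up to $s$. Suppose that $\alpha_V(s)$ uses $\boldsymbol R$ only through $\mathcal R_s$. Let an episode at $t$ be enrolled with probability $\kappa_t(\boldsymbol C,\boldsymbol R)$, where $\mathbb E(\kappa_t\mid\mathcal R_{t-a})=\kappa>0$ for all $t$.*

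*Then (a) holds with the window $a<T-s\le\delta$, of length $b=\delta-a$, and with weights and integrals stopped at $(T-a)_+$. Here A3 is required for the increment $N_y(s+\delta)-N_y(s+a)$.*

## 4 Examples

Consider a dated version of the diagram of Jiang et al. (2023). Let $I_2$ and $I_1$ denote target and other infections, with symptom processes $X_2$ and $X_1$. When the infections do not overlap, the arrows are

$$V\to I_2\to X_2\to N_1,\qquad V\to X_2,\qquad I_1\to X_1\to N_0.$$

Each row below adds one mechanism to this graph.

| Mechanism | Added arrows | $(k_0,k_1)$ | Minimax rate |
|---|---|---|---|
| Control exchangeability | None | $(\infty,1)$ | $n^{-1/2}$ |
| Viral interference | $I_2\to I_1$ | $(3,1)$ | $n^{-3/7}$ |
| Non-specific vaccine effect | $V\to I_1$ | $(2,1)$ | $n^{-2/5}$ |
| Co-infection | $I_2\to N_0,\ I_2\to N_1,\ X_1\to N_1$ | $(1,1)$ | $n^{-1/3}$ |
| Vaccine reactions enrolled as controls | $V\to N_0$ | $(0,1)$ | $n^{-1/3}$ |
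| Vaccination immediately changes who is tested | $V\to N_0,\ V\to N_1$ | $(0,0)$ | Not identified |

The constant in Lemma 2 is a worst case. For a concrete calculation, take one dose given at a constant rate. Let target infection occur at rate $\gamma$ before the dose and $\theta\gamma$ after it, and let control episodes occur at a constant rate until infection. Equation (5) below gives

$$\pi_b/\pi=1+\tfrac12\gamma(1-\theta)b+O(b^2).$$

A protective vaccine thus makes the controls overstate uptake. This agrees with the downward bias in the risk ratio reported by Jiang et al. If the infection hazard is 0.2% per day and vaccination halves it, the leading term for a one-week window is 0.35%.

## 5 Conclusion and Discussion

With dated records, the absence of a path from vaccination to control enrolment is what permits $\sqrt n$ estimation in $\mathcal M'$. Identification requires much less. Between these extremes, each additional mediator improves the attainable rate by a known amount.

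The results have several limits. Recruitment must cover the period in which the strategies act, so earlier doses serve as baseline covariates. Strategies have bounded rates, which excludes vaccinating everyone at one instant. We assume independent records and no interference between people. The rates are optimal, but we make no such claim for the constants, and Theorem 3 assumes its nuisance rates. We have not studied finite-sample performance.

The main practical threat is postponement of vaccination because of unrecorded early symptoms, which acts most strongly in short windows. Theorem 1 shows that an unrestricted unrecorded parent of vaccination cannot be overcome. Corollary 1 covers one restricted form.

Our lower bound uses rapidly varying intensities and common causes shared by the mediators and enrolment. Smoothness in time, or knowledge that some mediators are unconfounded, may permit faster rates. Determining those rates remains open.

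---

# Supplementary Material

Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $b$ or the population.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Given the baseline variables, the paths on $[0,t]$ have density $\prod_j\ell_j(t)$ relative to independent unit Poisson processes, where

$$\ell_j(t)=\prod_{\text{events }s\le t\text{ of }j}\alpha_j(s)\,\exp\int_0^t\{1-\alpha_j(s)\}\,ds$$

(Andersen et al., 1993, Section II.7). Weighting by $\kappa$ preserves $\boldsymbol U\perp\boldsymbol R\mid\boldsymbol C$. Only $\ell_V$ involves $\boldsymbol R$, and it does not involve $\boldsymbol U$. Integrating out $\boldsymbol R$ therefore replaces $\ell_V$ by $\bar\ell=\tilde{\mathbb E}(\ell_V\mid\boldsymbol C)$, where the paths are held fixed in the expectation. With the same convention, set

$$\pi(H_t)=\tilde{\mathbb E}\{\alpha_V(t)\ell_V(t-)\mid\boldsymbol C\}/\bar\ell(t-),$$

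and set $\pi=\mathbb I_{\mathcal E}$ where the denominator vanishes.

This is a function of $H_t$ because the parents of $V$ are recorded, and it inherits the bounds in A2. Between doses $\bar\ell'=(1-\pi)\bar\ell$, and at a dose $\bar\ell$ is multiplied by $\pi$. Hence $\bar\ell$ is the likelihood factor of the intensity $\pi$, which proves the first claim.

The likelihood ratio of $\tilde{\mathbb P}^g$ to $\tilde{\mathbb P}^\pi$ on the past before $t$ is $W_t$. Since $W$ is predictable,

$$\tilde{\mathbb E}^gN_1(1)=\int_0^1\tilde{\mathbb E}\{W_t\alpha_{N_1}(t)\}\,dt=\tilde{\mathbb E}\int_0^1W_t\,dN_1(t)=q_0\psi_g.$$

Taking the ratio gives (2). ∎

### A.2 Proof of Lemma 2

We work in the Poisson construction of $\tilde{\mathbb P}^\pi$ and use a coupling in the manner of Harris (1972). Let $M_s=N_y(s+b)-N_y(s)$. Let $M_s^+$ be the same increment when a dose is inserted at $s$ and the system continues with the same Poisson points.

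Mecke's formula states that

$$\mathbb E\sum_{x\in\Pi}G(x,\Pi)=\int\mathbb EG(x,\Pi+\delta_x)\,dx$$

for a unit Poisson process $\Pi$ and measurable $G\ge0$ (Last and Penrose, 2017, Theorem 4.1). Apply it to $\Pi_V$. For $f\ge0$ vanishing outside $\mathcal E$, equation (1) gives

$$
\begin{aligned}
q_0\,\mathbb E_{TND}\int_0^1\omega_sf\,ds&=\tilde{\mathbb E}\int_0^1fM_s\,ds,\\
q_0\,\mathbb E_{TND}\int_0^1\omega_sf\,dV&=\tilde{\mathbb E}\int_0^1fM_s\,dV=\tilde{\mathbb E}\int_0^1f\pi M_s^+\,ds.
\end{aligned}
$$

Consequently

$$\frac{\pi_b(H_s)}{\pi(H_s)}=\frac{\tilde{\mathbb E}(M_s^+\mid H_s)}{\tilde{\mathbb E}(M_s\mid H_s)}. \tag{5}$$

Let $t_j$ be the first time at which node $j$ differs between the two runs, so that $t_V=s$. If $j\ne V$ and $t_j$ is finite, then $t_j$ is the time of a point of $\Pi_j$, and $t_i<t_j$ for some parent $i$ of $j$. If the two intensities of $N_y$ differ at $t$, it follows that $t_i<t$ for some parent $i$ of $N_y$.

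Trace these strictly decreasing times backwards. They must end at $V$, and they give a directed path from $V$ to $N_y$. Every intermediate node on this path has a Poisson point in $(s,t)$. If $k_y=\infty$ this is impossible, so $M_s^+=M_s$.

Otherwise there must be at least $k_y$ points in $(s,t)$. The total number of such points is Poisson with mean $d\Lambda(t-s)$, independently of $H_s$. Therefore

$$
|\tilde{\mathbb E}(M_s^+-M_s\mid H_s)|\le\Lambda\int_0^b\frac{(d\Lambda u)^{k_y}}{k_y!}\,du=\frac{b\,\varepsilon_b}\Lambda.
$$

Equation (5) and A3 complete the proof. ∎

### A.3 Bounds used below

Let $\mu(f)=q_0^{-1}\tilde{\mathbb E}\int_0^1f(H_s)\mathbb I(H_s\in\mathcal E)\,ds$. Since $b/\Lambda\le\tilde{\mathbb E}(M_s\mid H_s)\le\Lambda b$,

$$\mu/\Lambda\le\nu_b\le\Lambda\mu. \tag{6}$$

After any stopping time, the conditional expected number of further episodes is at most $4\Lambda$. Thus, for $f\ge0$ vanishing outside $\mathcal E$,

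$$\mathbb E_{TND}\int_0^{T\wedge1}f\,(ds+dV)\le4\Lambda\,\mu\{(1+\pi)f\}\lesssim\nu_b(f). \tag{7}$$

The weights are bounded because there are at most $K$ doses. By (7), the functions in (3) therefore exist and are uniformly bounded. Finally, the Cauchy–Schwarz inequality and the boundedness of $\pi_b$ give

$$\mathbb E_{TND}\Big\{\frac1b\int_0^1\omega_s|f|\,(ds+dV)\Big\}^2\le\frac{K+1}b\,\nu_b\{f^2(1+\pi_b)\}\lesssim\frac{\|f\|^2}b. \tag{8}$$

## B Proof of Theorem 1

### B.1 Sufficiency

By (6), all the measures $\nu_b$ have the same null sets. Lemma 2 gives $\pi_{1/m}\to\pi$ almost everywhere, so the record law determines $\pi$ up to a $\nu_1$-null set. By (7), a change on such a set does not affect (2).

### B.2 Conventions for the counterexamples

All populations constructed here and in Appendix D have constant $\boldsymbol C$, no $\boldsymbol R$, and $\kappa=1$. Write $S$ for the time of the first dose. Unless stated otherwise, doses occur at rate 1 when eligible, enrolment nodes have intensity 1, and other nodes have no events. Eligible dose intensities and enrolment intensities will lie in $[1/2,2]$, and all others will be at most 3. Hence A1–A3 hold.

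No recorded event will precede the first dose. Under a strategy $g$, the time $S$ is therefore independent of $\boldsymbol U$ and has a fixed continuous distribution function $F_g$ on $[0,2]$. Separation gives $F_g>F_{g_0}$ on $(0,2]$.

Each construction has two populations with the same law of $\boldsymbol U$. Population 0 has unit enrolment intensities, so its risk ratio is 1. Let $\ell_t$ be the likelihood ratio of population 1 to population 0 for the non-enrolment paths before $t$, given $\boldsymbol U$. By (1), the ratio of the record laws is proportional to

$$\varrho(y,H_t)=\mathbb E_0\{\ell_t\,\alpha^{(1)}_{N_y}(t)\mid H_t\}. \tag{9}$$

We use the following device. Fix a path $V\to L_1\to\dots\to L_m\to N_y$ with distinct nodes and $m\ge1$. In a *cascade* on $(t_0,t_1]$, node $L_1$ fires at rate 1, and each later node fires at rate 1 once its predecessor has fired in that interval. Each node fires at most once, and the cascade stops at $t_1$.

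Let $J_t$ count the cascade events before $t$, and let $D_t=\mathbb I(J_t=m)$ indicate completion. Define

$$h_j(t)=\Pr\{\operatorname{Poisson}(t_1-t)\ge m-j\},\qquad p=h_0(t_0),\qquad \chi_t=\tfrac12\{h_{J_t}(t\wedge t_1)-p\}.$$

Set $\chi_t=D_t=0$ if the cascade has not started. Note that $\chi_t=(D_t-p)/2$ whenever $t>t_1$ or $D_t=1$.

**Lemma 4.** *For $|x|\le1$, replace the rate of $L_j$ by $G_j(t)/G_{j-1}(t)$, where $G_j=1+x(h_j-p)/2$. These rates lie in $[1/3,3]$, and the likelihood ratio before time $t$ is $1+x\chi_t$.*

*Proof.* Each $G_j$ lies in $[1/2,3/2]$. For $j<m$ we have $h_j'=-(h_{j+1}-h_j)$, so $G_j'/G_j=1-G_{j+1}/G_j$. This is the logarithmic derivative of the likelihood ratio in state $j$. At the next event, that ratio is multiplied by $G_{j+1}/G_j$. Since $G_0(t_0)=1$ and $G_m$ is constant, the ratio equals $G_{J_t}(t\wedge t_1)$. ∎

We call $x$ the *tilt*. It may depend on $\boldsymbol U$ without violating the graph, because each node needs only $x$, the interval, and the past of itself and its predecessor. Averaging over a hidden sign in the tilt is analogous to the parity constructions of Shpitser and Pearl (2006).

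### B.3 Necessity of condition 2

Suppose that both arrows are present. Population 0 follows the defaults. In population 1, the first dose has rate $1+\eta$, with $\eta=1/4$, and

$$\alpha_{N_0}(t)=\alpha_{N_1}(t)=e^{\eta t}\,\mathbb I(S\ge t)+\frac{e^{\eta S}}{1+\eta}\,\mathbb I(S<t).$$

This intensity equals $1/\ell_t$, so $\varrho=1$ and the record laws coincide. Its integral over $[0,1]$ is nondecreasing in $S$, and strictly increasing for $S\in[0,1]$. Since $F_g>F_{g_0}$, population 1 has $\psi_{mRR}<1$.

### B.4 Necessity of condition 1

Let $Q$ be an unrecorded parent of $V$. Choose $a\in(0,1/2)$ small enough that

$$F_g(1/2)-F_g(a)>F_{g_0}(1/2)-F_{g_0}(a).$$

Let $\boldsymbol U=(\zeta,\sigma)$ consist of a fair Bernoulli variable and an independent fair sign.

In both populations, $Q$ fires at most once on $(0,a]$, at rate $\zeta$. Given $S>a$, the first dose has density 1 on $(a,1/2]$ if $Q$ fired and density $1/2$ otherwise. The corresponding hazards lie in $[1/2,2]$. By Bayes' rule, for every $s\in(a,1/2]$,

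$$\mathbb E(\zeta\mid S=s)=\zeta^*:=\frac{2-e^{-a}}{3-e^{-a}}>\frac12.$$

Suppose first that $k_1\ge1$. If $a<S\le1/2$, start a cascade on $(1/2,3/4]$ along a shortest path to $N_1$. The node $Q$ may lie on this path, since the cascade ignores earlier events. The tilt is zero in population 0. In population 1 it is $\sigma(\zeta-\zeta^*)$, and $\alpha_{N_1}(t)=1+\sigma D_t/2$. Averaging (9) over $\sigma$ gives

$$\varrho(0,H_t)=1,\qquad\varrho(1,H_t)=1+\tfrac12\mathbb E_0\{(\zeta-\zeta^*)\chi_tD_t\mid H_t\}.$$

In population 0, nothing after $S$ depends on $\zeta$ or on the early event of $Q$. Condition on all non-enrolment events before $t$ except that early event, which is unrecorded. Whenever $D_t=1$, the conditional mean of $\zeta$ is $\zeta^*$. Hence $\varrho=1$.

Under a strategy, $\zeta$ is independent of $S$ and of the untilted cascade. Therefore

$$\mathbb E_1^gN_1(1)=1+\tfrac12(\tfrac12-\zeta^*)\int_0^1\mathbb E_0^g(\chi_tD_t)\,dt=1-c\{F_g(1/2)-F_g(a)\},$$

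where $c>0$ does not depend on the strategy. Thus $\psi_{mRR}<1$.

If $k_1=0$, omit the cascade and, in population 1, take

$$\alpha_{N_1}(t)=1+\tfrac12(\zeta-\zeta^*)\,\mathbb I(a<S\le1/2<t).$$

The same two calculations apply. ∎

## C Proof of Lemma 3

For fixed $t\le1$, consider the weight that uses $\bar\pi$ on $[0,s]$ and $\pi$ on $(s,t)$. As $s$ goes from 0 to $t$, it moves from $W_t$ to $\bar W_t$. Between doses its derivative is $\bar W_sW_{s,t}(\bar\pi-\pi)$. At a dose it jumps by $\bar W_sW_{s,t}(g/\bar\pi-g/\pi)$. Hence

$$\bar W_t-W_t=\int_{[0,t)}\bar W_sW_{s,t}(\bar\pi-\pi)\Big\{ds-\frac g{\pi\bar\pi}\,dV(s)\Big\}. \tag{10}$$

Set $t=T$, multiply by $Y^*$, and apply (3):

$$\mathbb E_{TND}(Y^*\bar W_T)-\psi_g=\nu_b\Big\{\bar W(\bar\pi-\pi)\Big(o_0-\frac g{\bar\pi}o_1\Big)\Big\}. \tag{11}$$

The second term of $\bar\phi_g$ has mean

$$\nu_b\{\bar B_g(\pi_b-\bar\pi)\}=\nu_b\{\bar B_g(\pi_b-\pi)\}-\nu_b\{\bar B_g(\bar\pi-\pi)\}.$$

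Adding this to (11) proves the lemma. ∎

We record two consequences. By (10) and the Cauchy–Schwarz inequality, $(\bar W_t-W_t)^2\lesssim\int_0^t(\bar\pi-\pi)^2(ds+dV)$. Equations (6) and (7) then give

$$\|\bar W-W\|^2+\mathbb E_{TND}\{Y^*(\bar W_T-W_T)^2\}\lesssim\|\bar\pi-\pi\|^2. \tag{12}$$

Combining (11) and (12),

$$\mathbb E_{TND}(Y^*\bar W_T)-\psi_g=\nu_b\{B_g(\bar\pi-\pi)\}+O(\|\bar\pi-\pi\|^2). \tag{13}$$

## D Proof of Theorem 2

### D.1 Upper bound

For the stated $b$ and $J$, each of $\varepsilon_b$, $(nb)^{-1/2}$, $1/J$ and $J/(nb)$ is $O(r_n)$.

For a cell $A$ with $\nu_A:=\nu_b(A)>0$, put $p_A=\nu_b(\pi_b\mathbb I_A)/\nu_A$. By Lemma 2 and A4, $|p_A-\pi|\lesssim r_n$ on $A$. Let $\hat\nu_A$ and $\hat\nu_A^+$ be the first-half sample means of

$$b^{-1}\int_0^1\omega_s\mathbb I_A\,ds\qquad\text{and}\qquad b^{-1}\int_0^1\omega_s\mathbb I_A\,dV.$$

Define $\hat\pi_A$ as $\hat\nu_A^+/\hat\nu_A$ truncated to $[1/(2\Lambda),2\Lambda]$, with value 1 if the cell is empty. The variables

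$$e_A=\hat\nu_A/\nu_A-1,\qquad z_A=(\hat\nu_A^+-p_A\hat\nu_A)/\nu_A$$

have mean zero, and (8) gives $\mathbb E(e_A^2+z_A^2)\lesssim1/(nb\nu_A)$. For large $n$,

$$|\hat\pi_A-p_A-z_A|+(\hat\pi_A-p_A)^2\lesssim e_A^2+z_A^2. \tag{14}$$

Indeed, if the right side is below a small fixed constant, there is no truncation and $\hat\pi_A-p_A=z_A/(1+e_A)$. Otherwise the left side is $O(1+|z_A|)$, which is again $O(e_A^2+z_A^2)$.

Let $B_A$ be the $\nu_b$-mean of $B_g$ on $A$. Treating $\hat\pi$ as fixed, (13) and (14) give

$$\mathbb E_{TND}(Y^*\hat W_T)-\psi_g=\sum_AB_A\nu_Az_A+O\Big\{r_n+\sum_A\nu_A(e_A^2+z_A^2)\Big\}.$$

The first sum is a sample mean of centred variables. Its variance is $O\{1/(nb)\}$ by (8). The remainder has expected absolute value $O\{r_n+J/(nb)\}$. Averaging the bounded variable $Y^*\hat W_T$ over the second half adds an error of order $n^{-1/2}$. Hence $\mathbb E|\hat\psi_g-\psi_g|\lesssim r_n$, and the same holds for $g_0$.

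Finally, $\psi_{g_0}\ge1/(4\Lambda^2)$ and $\psi_{mRR}\le\Lambda^2$. Truncate the estimated ratio to $[0,\Lambda^2]$, setting it to zero if its denominator vanishes. Its error is at most a constant times $|\hat\psi_g-\psi_g|+|\hat\psi_{g_0}-\psi_{g_0}|$, which proves the upper bound.

### D.2 Lower bound for finite $k$

We use the two-point method. If two record laws have $\chi^2$ divergence $O(1/n)$, the minimax absolute error is at least a constant times the difference of their targets (Tsybakov, 2009, Theorem 2.2). We may assume that every non-enrolment node is recorded, since discarding information cannot increase the divergence.

**Construction.** Let $b=n^{-1/(2k+1)}$ and divide time into blocks $((i-1)b,ib]$. Fix a shortest path to each $N_y$. Put

$$p_y=\Pr\{\operatorname{Poisson}(b)\ge k_y\},\qquad\eta=\min(p_0,p_1)/48.$$

Then $\eta\asymp b^k$ and $\eta\le b$.

Let $\boldsymbol U=(y^\dagger,\rho,\Delta,\sigma)$ have independent components. The first two are uniform on $\{0,1\}$, $\sigma$ is a fair sign, and $\Delta\ge0$ satisfies

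$$\Pr(\Delta\le u)=(1+u)/3,\qquad 0\le u\le2.$$

Set $\xi_t=1$ on blocks with $i\equiv\rho\pmod2$, and $\xi_t=0$ on the others.

If $k_{y^\dagger}\ge1$, both populations run one cascade along the path to $N_{y^\dagger}$. It occupies the first block with $\xi=0$ that starts at or after $S+\Delta$. That block ends by $S+\Delta+3b$. Events after time 2 are ignored.

Population 0 has zero tilt. Population 1 has tilt $\sigma$ and first-dose rate $1+\eta$. With $w_t=(1+t-S)\,\mathbb I(S<t)$, its enrolment intensities are

$$
\alpha_{N_y}(t)=
\begin{cases}
e^{\eta t}\{1+24\eta\,p_y^{-1}\sigma\,\mathbb I(y^\dagger=y)\,\xi_t(1-D_t)\},&k_y\ge1,\\
e^{\eta t}(1-\eta w_t),&k_y=0.
\end{cases}
$$

These lie in $[1/2,2]$. They respect the graph, because on $\{y^\dagger=y\}$ the variable $D_t$ is determined by the parent of $N_y$ on the chosen path. Uptake is constant on each cell of A4, so both populations belong to $\mathcal M'$.

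**Averaging over the hidden variables.** If $\xi_t=1$, the cascade is not in progress. Either it has not started and $\chi_t=0$, or it has ended and $\chi_t(1-D_t)=-p_{y^\dagger}(1-D_t)/2$. The average of $(1+\sigma\chi_t)\alpha_{N_y}(t)$ over $\sigma$ is therefore $e^{\eta t}(1-\eta\Gamma_t^y)$, where

$$\Gamma_t^y=12\,\mathbb I(y^\dagger=y)\,\xi_t(1-D_t)\,\mathbb I(\text{the cascade block ended before }t)$$

if $k_y\ge1$, and $\Gamma_t^y=w_t$ if $k_y=0$.

Let $\mathcal B_t$ be the event that $S<t\le S+3b$ or that some cascade event occurred before $t$. The first cascade node fires with probability at most $b$, so

$$\int_0^2\mathbb P_0(\mathcal B_t)\,dt\le5b. \tag{15}$$

We claim that

$$\mathbb E_0(\Gamma_t^y\mid H_t)=w_t+O(b)\quad\text{outside }\mathcal B_t. \tag{16}$$

This is immediate if $k_y=0$ or $S\ge t$. In the remaining case $t-S>3b$ and no cascade event has occurred. The history then depends on $\boldsymbol U$ only through the probability that the first cascade node has stayed silent, which lies in $[e^{-b},1]$. So the posterior of $\boldsymbol U$ is within $O(b)$ of its prior in total variation.

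The last indicator in $\Gamma_t^y$ lies between $\mathbb I(\Delta<t-S-3b)$ and $\mathbb I(\Delta\le t-S)$. Under the prior, the mean of $\Gamma_t^y$ is thus

$$12\cdot\tfrac12\cdot\tfrac12\cdot\{(1+t-S)/3+O(b)\}=w_t+O(b).$$

This proves (16). Both (15) and (16) also hold under any strategy, because the dose likelihood does not involve $\boldsymbol U$.

**The record laws are close.** The likelihood ratio for the doses, multiplied by $e^{\eta t}$, equals 1 if $S\ge t$ and $(1+\eta)e^{\eta(t-S)}$ otherwise. In both cases it is $1+\eta w_t+O(\eta^2)$. By (9),

$$\varrho(y,H_t)=\{1+\eta w_t+O(\eta^2)\}\{1-\eta\,\mathbb E_0(\Gamma_t^y\mid H_t)\}.$$

Hence $\varrho=1+O(\eta)$ everywhere, and (16) gives $\varrho=1+O(\eta b)$ outside $\mathcal B_t$. By (15), the exceptional records have probability $O(b)$ under the record law of population 0. Taking moments under that law,

$$\chi^2=\frac{\operatorname{var}(\varrho)}{(\mathbb E\varrho)^2}\lesssim\eta^2b\asymp b^{2k+1}=\frac1n.$$

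**The targets differ.** Applying (15) and (16) under $g$ gives

$$\mathbb E_1^gN_1(1)=\int_0^1e^{\eta t}(1-\eta\,\mathbb E^gw_t)\,dt+O(\eta b),\qquad\mathbb E^gw_t=F_g(t)+\int_0^tF_g(s)\,ds.$$

The same formula holds for $g_0$. The functions $F_g>F_{g_0}$ do not depend on $n$. For large $n$, population 1 therefore has $1-\psi_{mRR}\gtrsim\eta\asymp r_n$. Population 0 has $\psi_{mRR}=1$, and the lower bound follows.

### D.3 Lower bound for $k=\infty$

If $S\le1/2$, run an untilted cascade on $(1/2,3/4]$ along a shortest path to $N_1$. When $k_1=0$, put $D_t=\mathbb I(S\le1/2<t)$ instead. Compare the intensities $\alpha_{N_1}=1$ and $\alpha_{N_1}=1+n^{-1/2}D_t$.

Here $\varrho=1+O(n^{-1/2})$, so the divergence is $O(1/n)$. In the second population,

$$\mathbb E^gN_1(1)=1+cn^{-1/2}F_g(1/2)$$

for a constant $c>0$ that does not depend on the strategy. The targets differ by order $n^{-1/2}$. ∎

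## E Proof of Theorem 3

Condition on the training data for one fold. By (8) and (12),

$$b\,\mathbb E_{TND}(\hat\phi_g-\phi_g)^2\lesssim\|\hat\pi-\pi\|^2+\|\hat o-o\|^2=o_P(1). \tag{17}$$

By Chebyshev's inequality, the centred fold mean of $\hat\phi_g-\phi_g$ is $o_P\{(nb)^{-1/2}\}$. Lemmas 2 and 3 also give

$$|\mathbb E_{TND}(\hat\phi_g-\phi_g)|\lesssim\|\hat\pi-\pi\|\,\|\hat o-o\|+\varepsilon_b\|\hat B_g-B_g\|=o_P\{(nb)^{-1/2}\}.$$

Let $\mathbb P_n$ denote the sample mean. It follows that $\hat\psi_g=\mathbb P_n\phi_g+o_P\{(nb)^{-1/2}\}$. By (8) and Lemma 3, $\mathbb P_n\phi_g-\psi_g=O_P\{(nb)^{-1/2}\}$. The same holds for $g_0$, so

$$\hat\psi_{mRR}-\psi_{mRR}=\mathbb P_n\Phi+o_P\{(nb)^{-1/2}\}.$$

Lemma 3 at the true functions, together with Lemma 2, gives the bound on $\beta_n$ in (4).

We have $|\Phi|\lesssim1/b$ and $\operatorname{var}(\Phi)\asymp1/b$. Each standardized summand is therefore $O\{(nb)^{-1/2}\}$, and the Lindeberg central limit theorem applies. Moreover,

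$$\operatorname{var}(b\,\mathbb P_n\Phi^2)\le b^2\,\mathbb E_{TND}\Phi^4/n\lesssim1/(nb).$$

Together with (17), this shows that $n\hat s^2/\operatorname{var}(\Phi)\to1$ in probability, which proves (4).

The plug-in estimate of the numerator of the bias bound is

$$\mathbb P_n\,b^{-1}\int_0^1\omega_s\,\hat\pi\,|\hat B_g-\hat\psi_{mRR}\hat B_{g_0}|\,ds.$$

Its summands are bounded, and the estimated functions converge in $L_2(\nu_b)$. The estimated bias bound thus has error $o_P(\varepsilon_b)=o_P(\hat s)$. Both coverage statements follow. ∎

## F Proof of Corollary 1

**(a)** In the coupling of Appendix A.2, the runs agree at every node other than $V$ through time $s+\delta$. Thus $M_s^+=M_s$ for $b=\delta$, and (5) gives $\pi_\delta=\pi$. Identification follows from (2) and (7). Appendices C, D.1 and E use $k$ only through $b$ and $\varepsilon_b$, so they apply with $\varepsilon_b=0$.

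**(b)** Fix $t$. Both $H_{(t-a)_+}$ and $\alpha_{N_y}(t)$ are determined by $\boldsymbol C$, $\boldsymbol U$, the Poisson processes and the doses before $(t-a)_+$. They are therefore measurable with respect to $\mathcal R_{t-a}\vee\sigma(\boldsymbol U,\Pi)$, where $\Pi=(\Pi_j)_j$.

Since $(\boldsymbol U,\Pi)\perp\boldsymbol R\mid\boldsymbol C$, the conditional mean of $\kappa_t$ given this $\sigma$-field is $\kappa$. So replacing $\kappa_t$ by $\kappa$ leaves the law of $(Y,T,H_{(T-a)_+})$ unchanged. It also leaves the target unchanged, because the paths under a strategy do not involve $\boldsymbol R$. We may therefore assume that $\kappa_t=\kappa$.

Doses in $[t-a,t)$ do not affect $\alpha_{N_1}(t)$. Its mean under $g$ is thus unchanged if the strategy reverts to $\pi$ at $(t-a)_+$. The change of measure in Appendix A.1 then gives

$$\psi_g=\mathbb E_{TND}\{Y^*W_{(T-a)_+}\}.$$

Finally, take $M_s=N_y(s+\delta)-N_y(s+a)$. Again $M_s^+=M_s$, and (5)–(8) hold with $b=\delta-a$. Appendices C, D.1 and E now apply with the weights and integrals stopped at $(T-a)_+$. The resulting estimators use only the truncated records. ∎
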